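# Exact Controllability of Semilinear Stochastic Evolution Equations with Reversible Drift via Randomized Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We transfer controllability from nonlinear deterministic evolution equations to stochastic ones, without linearization. The linear part generates a $C_0$-group, the filtration is Brownian, and the diffusion control operator has a bounded right inverse. For a Lipschitz drift, randomizing the control shows that the set of initial states that can be steered to a given random target, within a given budget, has a convex closure and contains the interior of that closure.

For a nonrandom globally Lipschitz drift, deterministic null controllability with cost bounded on bounded sets then implies stochastic exact controllability in the same time, under the same, possibly nonconvex, control constraints. For a compact Lipschitz nonlinearity with a random parameter and an additive control, samplewise null controllability at linear cost implies exact controllability. Counterexamples show that neither compactness nor linear cost can be dropped. For superlinear equations with a convex energy, large-data controllability lifts to essentially bounded random targets in a longer time. In particular, the three-dimensional stochastic defocusing cubic wave equation, with diffusion controls in both components, reaches every such target in large time under the geometric control condition.

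## 1. Introduction

This paper concerns the exact controllability of nonlinear stochastic evolution equations. Let $W$ be a cylindrical Wiener process on a Hilbert space $\mathfrak K\ne\{0\}$, and let $\mathbb F=\{\mathcal F_t\}$ be its augmented natural filtration. Hilbert spaces are real and separable. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and $L^2_{\mathbb F}(0,T;E)$ denotes the square-integrable predictable $E$-valued processes. Closed balls are denoted by $\mathbb B(x,r)$, with $\mathbb B_r=\mathbb B(0,r)$. The letter $\mathcal C$ stands for a positive constant whose value may vary.

Let $H,U_1,U_2$ be Hilbert spaces, and let $\mathcal A$ generate a $C_0$-group $S(\cdot)$ on $H$. Our system is

$$
\begin{cases}
dX=\bigl(\mathcal AX+F(t,X,u)\bigr)dt+\bigl(C(t,X)+Dv\bigr)dW(t)&\text{in }(0,T],\\
X(0)=x_0\in H.
\end{cases}\tag{1.1}
$$

The following hypotheses are always in force. The coefficient $C$ takes values in $\mathcal L_2(\mathfrak K;H)$, is predictable and uniformly Lipschitz in $x$, and $C(\cdot,0)$ is bounded. The operator $D$ is strongly predictable and uniformly bounded, and has a right inverse $D^\dagger$ with the same properties. The controls are $u\in L^2_{\mathbb F}(0,T;U_1)$ and $v\in L^2_{\mathbb F}(0,T;U_2)$. The control $u$ takes values in a given Borel set $\mathbb U\ni0$.

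We say that $x_0$ *can be steered to* $\xi$ if some control pair produces a mild solution with $X(T)=\xi$ almost surely. The system is *exactly controllable at time $T$* if this holds for all $x_0\in H$ and $\xi\in L^2_{\mathcal F_T}(\Omega;H)$. We want to deduce this property from the controllability of the deterministic equation

$$
\dot x=\mathcal Ax+F(t,x,u),\tag{1.2}
$$

in which the sample point is frozen if $F$ is random.

For linear drifts, Lü and Wang [11] obtained such a transfer. They take the conditional expectation of a samplewise controlled trajectory and let $v$ produce the resulting martingale. Two obstacles arise in the nonlinear case. First, conditional expectation does not commute with $F$, so the projected process is no longer a trajectory. Second, one cannot simply linearize and apply Schauder's theorem, because the compact embeddings of the deterministic theory fail in spaces of random processes [15].

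We avoid both obstacles by a *randomized lifting*. Fix the target and solve (1.1) backward, so that each drift control determines an initial state. A very short piece of the Wiener path can serve as a coin that selects one of two controls. The resulting initial state is nearly the average of the two original ones, however nonlinear the drift is. A sequence of such draws, made ever earlier and with ever smaller probabilities, removes the error exactly (Theorem 2.4). It therefore suffices to estimate a support function. This yields three transfer principles.

(i) If $F$ is nonrandom and globally Lipschitz in $x$, null controllability of (1.2) with cost bounded on bounded sets implies exact controllability of (1.1) at the same time (Theorem 2.5). For drifts that are Lipschitz on bounded sets, there is a local version (Theorem 2.6).

(ii) If the control is additive and the nonlinearity is compact, Lipschitz and driven by a random parameter, samplewise null controllability at linear cost implies exact controllability (Theorem 3.2). This is false for the cost $(1+\|x\|)^{1+\varepsilon}$, already in $\mathbb R^4$, and false without compactness (Examples 3.3 and 3.4). Thus the linear principle of [11] has no unconditional nonlinear extension.

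(iii) If the drift is autonomous and nonrandom, with additive control and a strongly convex conserved energy, large-data controllability with bounded controls lifts to essentially bounded random targets, in a longer time (Theorem 4.2).

The deterministic controls may come from any method and need not depend continuously on the data. As applications, Theorem 5.1 treats three stochastic wave equations: the defocusing cubic equation in dimension three, one-dimensional equations with growth $s\log^2|s|$, and equations with a random Lipschitz nonlinearity.

Peng [13] introduced backward stochastic equations into the study of exact controllability. He also showed that a surjective diffusion control matrix is necessary for linear finite-dimensional systems. The linear theory for stochastic partial differential equations is presented in [12]. Nonlinear results mainly concern null controllability of parabolic equations with globally Lipschitz terms, through contractions in Carleman-weighted spaces [4, 10]. Even in the linear parabolic case the diffusion control cannot in general be omitted [6]. Parabolic equations lie outside our framework. The deterministic wave results that we lift are due to Bardos, Lebeau and Rauch [2], Zuazua [16], and Joly and Laurent [8], the last building on [3]. We know of no earlier exact controllability theorem for a superlinear stochastic wave equation with large data.

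Convexification by randomization is a classical idea, as in Aumann's integral [1] and public randomization in repeated games [14]. Sets of initial values of finite-dimensional controlled backward equations are studied in [7, 9]. The contributions here are the exact attainment of interior points in infinite dimensions and the lifting theorems built on it.

Section 2 develops the randomized lifting. Random drifts are treated in Section 3, convex energies in Section 4, and wave equations in Section 5.

## 2. Framework: Backward Equation and Randomized Lifting

**Assumption 2.1.** The map $F$ is jointly predictable in $(t,\omega)$ and Borel in $(x,u)$. For some $L>0$, all $x,x'\in H$ and all $u\in\mathbb U$,

$$
\|F(t,0,u)\|\le L(1+\|u\|),\qquad \|F(t,x,u)-F(t,x',u)\|\le L\|x-x'\|.
$$

Let $\mathscr U_M$ be the set of predictable $\mathbb U$-valued processes with $\int_0^T\|u\|^2dt\le M^2$ *almost surely*, and let $\mathscr U=\bigcup_M\mathscr U_M$. Put

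$$
c_S=\sup_{|t|\le T}\|S(t)\|,\qquad \mathcal C_0=c_Se^{c_S^2LT},\qquad \widehat F(t,y,u)=S(-t)F(t,S(t)y,u).
$$

### 2.1. The backward equation

Fix $\xi\in L^2_{\mathcal F_T}(\Omega;H)$. For $u\in\mathscr U$, consider

$$
Y(t)=\mathbb E_t\Bigl[S(-T)\xi-\int_t^T\widehat F(r,Y,u)\,dr\Bigr].\tag{2.1}
$$

The next lemma is standard; compare [5, 13].

**Lemma 2.2.** *Let Assumption 2.1 hold.*

*(i) Equation (2.1) has a unique continuous adapted solution $Y^u$ with $\mathbb E\sup_t\|Y^u\|^2<\infty$. It satisfies $dY^u=\widehat F(t,Y^u,u)dt+Z^udW$ with $Z^u\in L^2_{\mathbb F}(0,T;\mathcal L_2(\mathfrak K;H))$. A state $x_0$ can be steered to $\xi$ with drift control $u$ if and only if $x_0=Y^u(0)$. The trajectory is then $X^u(t)=S(t)Y^u(t)$.*

*(ii) Let $|\cdot|$ be a continuous seminorm on $H$ with $|\widehat F(r,y,u)-\widehat F(r,y',u)|\le L_1|y-y'|$. Let $\widetilde Y$ be continuous, adapted and bounded in $L^1(\Omega;H)$ on $[s,t]$. Suppose that, for an integrable process $e$,*

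$$
\widetilde Y(r)=\mathbb E_r\Bigl[\widetilde Y(t)-\int_r^t\bigl(\widehat F(r',\widetilde Y,u)+e\bigr)dr'\Bigr],\qquad s\le r\le t.
$$

*Then*

$$
|Y^u(s)-\widetilde Y(s)|\le e^{L_1(t-s)}\,\mathbb E_s\Bigl[|Y^u(t)-\widetilde Y(t)|+\int_s^t|e|\,dr\Bigr].\tag{2.2}
$$

*Proof.* The right side of (2.1) is a contraction on $L^2_{\mathbb F}(0,T;H)$ with weight $e^{\lambda t}$, for large $\lambda$. Martingale representation and Doob's inequality give $Z^u$ and the continuous version. The process $X^u$ solves (1.1) with $x_0=Y^u(0)$ and

$$
v(t)=D^\dagger\bigl(S(t)Z^u(t)-C(t,X^u(t))\bigr).
$$

Conversely, if $X$ solves (1.1) and $X(T)=\xi$, then $S(-t)X(t)$ solves (2.1).

For (ii), take $E\in\mathcal F_s$ and set $\varphi(r)=\mathbb E[\mathbf 1_E|Y^u(r)-\widetilde Y(r)|]$. Jensen's inequality gives

$$
\varphi(r)\le\varphi(t)+\mathbb E\Bigl[\mathbf 1_E\int_s^t|e|\Bigr]+L_1\int_r^t\varphi .
$$

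Gronwall's lemma yields (2.2), since $E$ is arbitrary. ∎

Taking $\widetilde Y=0$ gives, for $u\in\mathscr U_M$,

$$
\|Y^u(t)\|\le\mathcal C_0\bigl(\mathbb E_t\|\xi\|+LT+L\sqrt TM\bigr).\tag{2.3}
$$

Taking $\widetilde Y=Y^{u'}$ gives *locality*: if $E\in\mathcal F_t$ and $u=u'$ on $(t,T)\times E$, then $Y^u=Y^{u'}$ on $[t,T]\times E$.

### 2.2. Randomization and exact attainment

Let $\beta$ be a real Brownian component of $W$, and let $\Phi$ be the standard normal distribution function.

**Lemma 2.3.** *Let Assumption 2.1 hold. Let $0\le t<T$, let $u,u'\in\mathscr U_M$, and let $q:\Omega\to[0,1]$ be $\mathcal F_t$-measurable. For $0<\delta<T-t$, define*

$$
E_\delta=\Bigl\{\Phi\Bigl(\frac{\beta(t+\delta)-\beta(t)}{\sqrt\delta}\Bigr)<q\Bigr\},\qquad
u_\delta=\mathbf 1_{(t+\delta,T]}\bigl(\mathbf 1_{E_\delta^c}u+\mathbf 1_{E_\delta}u'\bigr).
$$

*Then $u_\delta\in\mathscr U_M$, and*

$$
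Y^{u_\delta}(t)\longrightarrow(1-q)Y^u(t)+qY^{u'}(t)\quad\text{in }L^2(\Omega;H)\text{ as }\delta\to0.
$$

*Proof.* Since $E_\delta\in\mathcal F_{t+\delta}$ and $0\in\mathbb U$, we have $u_\delta\in\mathscr U_M$. By locality,

$$
Y^{u_\delta}=\mathbf 1_{E_\delta^c}Y^u+\mathbf 1_{E_\delta}Y^{u'}\quad\text{on }[t+\delta,T].\tag{2.4}
$$

The control vanishes on $(t,t+\delta)$. Hence (2.1) and (2.3) give $Y^{u_\delta}(t)=\mathbb E_tY^{u_\delta}(t+\delta)+O(\delta)$ in $L^2$. Insert (2.4), and replace $Y^u(t+\delta)$ and $Y^{u'}(t+\delta)$ by their values at $t$. The error tends to zero in $L^2$. It remains to note that $\mathbb P(E_\delta\mid\mathcal F_t)=q$. ∎

For $0<\rho\le\infty$, set

$$
K_{M,\rho}(\xi)=\bigl\{Y^u(0):\ u\in\mathscr U_M,\ \|Y^u\|_\infty<\rho\bigr\}\subset H.
$$

Here $\|\cdot\|_\infty$ is the essential supremum over $(t,\omega)$. When $\rho=\infty$, no state bound is imposed.

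**Theorem 2.4.** *Under Assumption 2.1, the closure of $K_{M,\rho}(\xi)$ is convex. Every interior point $x_0$ of this closure can be steered to $\xi$ by some $u\in\mathscr U_M$ with $\|Y^u\|_\infty\le\rho$. In particular, this is so whenever*

$$
\inf_{\|\ell\|=1}\ \sup_{x\in K_{M,\rho}(\xi)}\langle\ell,x-x_0\rangle>0.\tag{2.5}
$$

*Proof.* Call $u$ *admissible* if it meets the conditions defining $K=K_{M,\rho}(\xi)$.

**Step 1. Prove convexity.** Apply Lemma 2.3 at $t=0$ to admissible controls $u,u'$ and a constant $q$. If $\rho<\infty$, let $\rho_1<\rho$ bound both $Y^u$ and $Y^{u'}$. By (2.4), $\rho_1$ bounds $Y^{u_\delta}$ on $[\delta,T]$. By (2.2) with $\widetilde Y=0$, we have $\|Y^{u_\delta}\|\le\rho_1+O(\delta)$ on $[0,\delta]$. Thus $u_\delta$ is admissible for small $\delta$, and $\overline K$ is convex. Moreover,

$$
(dt\otimes\mathbb P)\{u_\delta\ne u\}\le\delta+Tq.\tag{2.6}
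$$

**Step 2. Correct the error by rare draws.** Let $\mathbb B(x_0,r)\subset\overline K$ with $r>0$. We construct admissible controls $u_j$ such that $z_j=Y^{u_j}(0)$ satisfies

$$
\|z_j-x_0\|\le2^{-j}r,\qquad (dt\otimes\mathbb P)\{u_{j+1}\ne u_j\}\le(1+T)2^{-j}.\tag{2.7}
$$

A suitable $u_0$ exists because $x_0\in\overline K$. Given $u_j$, put

$$
q=2^{-j},\qquad z'=x_0-(2^j-1)(z_j-x_0).
$$

Then $z'\in\mathbb B(x_0,r)$ and $(1-q)z_j+qz'=x_0$. Choose an admissible $u'$ with $\|Y^{u'}(0)-z'\|\le r/4$. Apply Step 1 to $u_j$, $u'$ and $q$, with $\delta\le2^{-j}$ sufficiently small. The resulting control $u_{j+1}$ has the required properties by (2.6).

**Step 3. Pass to the limit.** By (2.7) and the Borel–Cantelli lemma, $u_j(t,\omega)$ is eventually constant for almost every $(t,\omega)$. Its limit $u$ is predictable and $\mathbb U$-valued, and $u\in\mathscr U_M$ by Fatou's lemma. By (2.2) and the Cauchy–Schwarz inequality,

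$$
\sup_t\mathbb E\|Y^{u_j}(t)-Y^u(t)\|\le\mathcal C\,\mathbb E\int_0^T\mathbf 1_{\{u_j\ne u\}}\bigl(1+\|Y^u\|+\|u\|+\|u_j\|\bigr)dt\longrightarrow0.
$$

Hence $Y^u(0)=x_0$ and $\|Y^u\|_\infty\le\rho$. Finally, if the infimum in (2.5) is at least $r>0$, the separation theorem gives $\mathbb B(x_0,r)\subset\overline K$. ∎

For $\rho=\infty$, the non-strict version of (2.5) is plainly necessary. Thus (2.5) plays the part of an observability inequality for the nonlinear system.

### 2.3. Lifting for a nonrandom drift

For $z\in H$, let $K_M^{\rm det}(z)$ be the set of initial states that (1.2) can steer to $z$ at time $T$ with a $\mathbb U$-valued control of $L^2$ norm at most $M$.

**Theorem 2.5.** *Let Assumption 2.1 hold, and let $F$ be nonrandom.*

*(i) Suppose that the closed convex hull of $K_M^{\rm det}(z)$ contains $\mathbb B(x_0,r)$. Then $x_0$ can be steered, with $u\in\mathscr U_M$, to every $\xi\in L^2_{\mathcal F_T}(\Omega;H)$ such that $\mathcal C_0\mathbb E\|\xi-z\|<r$.*

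*(ii) Suppose that (1.2) is null controllable at time $T$. If $\dim H=\infty$, suppose also that each ball lies in some $K_M^{\rm det}(0)$. Then (1.1) is exactly controllable at time $T$.*

*Proof.* Let a deterministic control $u$ produce a solution $x(\cdot)$ of (1.2) with $x(T)=z$. Then $S(-t)x(t)$ solves (2.1) with target $z$. By (2.2),

$$
\|Y^u(t)-S(-t)x(t)\|\le\mathcal C_0\,\mathbb E_t\|\xi-z\|.\tag{2.8}
$$

Every point of $K_M^{\rm det}(z)$ is therefore within $\mathcal C_0\mathbb E\|\xi-z\|$ of $K_{M,\infty}(\xi)$. The infimum in (2.5) is at least $r-\mathcal C_0\mathbb E\|\xi-z\|$, which proves (i).

For (ii), apply (i) with $z=0$ and $r$ large. In finite dimensions, choose $M$ so that $K_M^{\rm det}(0)$ contains the vertices of a simplex surrounding $\mathbb B(x_0,r)$. ∎

The set $\mathbb U$ may be nonconvex, or even finite. The deterministic cost bound is retained along almost every sample path.

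Let $\pi_\rho$ be the metric projection onto $\mathbb B_\rho$. *Truncating $F$ at radius $\rho$* means replacing $F(t,x,u)$ by $F(t,\pi_\rho x,u)$.

**Theorem 2.6.** *Let $F$ be nonrandom, and let each truncation of $F$ satisfy Assumption 2.1. Suppose that (1.2) steers every point of $\mathbb B(\bar x,r)$, $r>0$, to $z$ at time $T$, with $\mathbb U$-valued controls of norm at most $M$ and trajectories in a fixed ball $\mathbb B_{\rho_0}$. Then there is $\varepsilon>0$ such that every $x_0\in\mathbb B(\bar x,r/2)$ can be steered, with $u\in\mathscr U_M$, to every $\mathcal F_T$-measurable $\xi$ with $\|\xi-z\|\le\varepsilon$ almost surely.*

*Proof.* Put $\rho=c_S\rho_0+1$, truncate $F$ at radius $c_S\rho$, and choose $\varepsilon$ with $\mathcal C_0\varepsilon<\min\{1,r/2\}$. By (2.8), the given controls satisfy $\|Y^u\|_\infty<\rho$, and (2.5) holds. The trajectory supplied by Theorem 2.4 stays in $\mathbb B_{c_S\rho}$, so it solves the original equation. ∎

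## 3. Lifting of Samplewise Controllability for Random Drifts

When $F$ is random, samplewise controls may anticipate the coefficients, and (2.8) is unavailable. We shall instead concentrate the controlled trajectory on an event where the coefficients are nearly known. This changes its amplitude, which a nonlinear drift detects. Randomization at intermediate times keeps the amplitude close to values at which a suitable deterministic trajectory exists.

### 3.1. Formulation of the problem and the controllability result

**Assumption 3.1.** We have $\mathbb U=U_1$ and

$$
F(t,\omega,x,u)=f(t,\alpha(t,\omega),x)+B(t)u.
$$

Here $B$ is nonrandom, strongly measurable and bounded in $\mathcal L(U_1;H)$. The process $\alpha$ is predictable, with values in a bounded separable metric space $(\mathsf A,d)$. The map $f$ is Borel, $f(\cdot,\cdot,0)$ is bounded, and

$$
\|f(t,a,x)-f(t,a,x')\|\le\|\mathcal K(x-x')\|,\tag{3.1}
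$$

$$
\|f(t,a,x)-f(t,a',x)\|\le d(a,a')(1+\|x\|),\tag{3.2}
$$

where $\mathcal K$ is a compact linear operator from $H$ into a Hilbert space.

In finite dimensions, (3.1) is just the Lipschitz condition. Call a measurable path $\bar\alpha:(0,T)\to\mathsf A$ *possible* if the event

$$
\Omega_\varepsilon=\Bigl\{\int_0^Td(\alpha(t),\bar\alpha(t))\,dt<\varepsilon\Bigr\}
$$

has positive probability for every $\varepsilon>0$. Since $L^1(0,T;\mathsf A)$ is separable, almost every sample path of $\alpha$ is possible.

A deterministic equation is *null controllable at linear cost* if every $x\in H$ can be steered to zero at time $T$ with $\|u\|_{L^2}\le\mathcal C(1+\|x\|)$.

**Theorem 3.2.** *Let Assumption 3.1 hold. Suppose that, for one possible path $\bar\alpha$, the equation*

$$
\dot x=\mathcal Ax+f(t,\bar\alpha(t),x)+B(t)u\tag{3.3}
$$

*is null controllable at linear cost. Then (1.1) is exactly controllable at time $T$, with $u\in\mathscr U$. In particular, this holds if the sample equation is null controllable at linear cost on an event of positive probability, with a constant that may depend on the sample.*

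### 3.2. Proof of Theorem 3.2

Fix $\xi$, and put $g(t,a,y)=S(-t)f(t,a,S(t)y)$ and $b(t)=S(-t)B(t)$. Steps 1–3 show that

$$
\sup_{u\in\mathscr U}\langle\ell,Y^u(0)\rangle=+\infty\qquad\text{whenever }\|\ell\|=1.\tag{3.4}
$$

Step 4 makes this uniform in $\ell$.

**Step 1. Select deterministic trajectories with a common profile.** Define the seminorm

$$
|y|_*=|\langle\ell,y\rangle|+\sup_{0\le t\le T}\|\mathcal KS(t)y\|.
$$

We have $|y|_*\le\mathcal C\|y\|$ and $\|g(t,a,y)-g(t,a,y')\|\le c_S|y-y'|_*$. Hence (2.2) applies to $|\cdot|_*$.

Weakly null sequences tend to zero in this seminorm. Indeed, if $y_k\rightharpoonup0$ and $t_k\to t$, then $S(t_k)y_k\rightharpoonup0$ by strong continuity of the adjoint group, and $\mathcal K$ is compact.

Let $w_k$ steer $k\ell$ to zero in (3.3), with $\|w_k\|_{L^2}\le\mathcal Ck$, and write the trajectory as $S(t)y_k(t)$. By Gronwall's lemma, $y_k/k$ is bounded in $H^1(0,T;H)$. Along a subsequence it converges weakly to some $y$. Thus

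$$
\sup_t\|y_k(t)\|\le\mathcal Ck,\qquad |y_k(t)/k-y(t)|_*\to0\ \text{ for every }t,\qquad y(0)=\ell,\quad y(T)=0.\tag{3.5}
$$

From now on $k$ runs through this subsequence.

**Step 2. Compare different amplitudes.** For $0<\varepsilon<1$, let

$$
m(t)=\varepsilon+\frac{\mathbb P(\Omega_\varepsilon\mid\mathcal F_t)}{\mathbb P(\Omega_\varepsilon)}.
$$

This is a bounded continuous martingale with $m\ge\varepsilon$ and $m(0)=1+\varepsilon$. Since $d$ is bounded,

$$
\mathbb E\int_0^Tm(t)\,d(\alpha,\bar\alpha)\,dt=\mathbb E\Bigl[m(T)\int_0^Td(\alpha,\bar\alpha)\,dt\Bigr]\le\mathcal C\varepsilon.\tag{3.6}
$$

Here and below, $\mathcal C$ is independent of $\varepsilon$ and $k$.

An *amplitude at time $t$* is a bounded $\mathcal F_t$-measurable real variable $\mu$ with $\operatorname{ess\,inf}\mu>0$. For such a $\mu$, put

$$
\Delta_t(\mu)=\inf_{u\in\mathscr U}\mathbb E\,\bigl|Y^u(t)/\mu-m(t)y(t)\bigr|_*.
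$$

Let $t<T$ and $\mu'\le\mu$. Apply Lemma 2.3 to the controls $0$ and $u$, with $q=\mu'/\mu$. It gives

$$
\frac{Y^{u_\delta}(t)}{\mu'}\longrightarrow\frac{Y^u(t)}{\mu}+(1-q)\frac{Y^0(t)}{\mu'}.
$$

Consequently,

$$
\Delta_t(\mu')\le\Delta_t(\mu)+\frac{\mathcal C}{\operatorname{ess\,inf}\mu'}.\tag{3.7}
$$

Consider two sequences of amplitudes whose essential infima tend to infinity. Each term of either sequence is dominated by all sufficiently late terms of the other. By (3.7), $\Delta_t$ therefore has the same finite limit along all such sequences. Denote this limit by $\Delta(t)$. At $t=T$ the limit also exists, and $\Delta(T)=0$ because $y(T)=0$.

**Step 3. Propagate backward.** Fix $0\le s<t\le T$ and set $\mu_k=k/m(s)$. This is an amplitude at both times. Take any $u\in\mathscr U$ and redefine it to be $w_k$ on $(s,t)$, which leaves $Y^u(t)$ unchanged. We compare $Y^u$ with

$$
\widetilde Y(r)=y_k(r)+\Bigl(\frac{m(r)}{m(s)}-1\Bigr)y_k(t),\qquad s\le r\le t.
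$$

The second term is a martingale. Hence Lemma 2.2(ii) applies with $e=g(r,\bar\alpha,y_k)-g(r,\alpha,\widetilde Y)$. By (3.1), (3.2) and (3.5),

$$
\frac{|e(r)|_*}{\mu_k}\le\mathcal C\bigl(|m(r)-m(s)|+m(s)\,d(\alpha,\bar\alpha)\bigr)\le\mathcal C\bigl(|m(r)-m(s)|+m(r)\,d(\alpha,\bar\alpha)\bigr).
$$

At the endpoints,

$$
\widetilde Y(s)/\mu_k=m(s)y_k(s)/k,\qquad \widetilde Y(t)/\mu_k=m(t)y_k(t)/k.
$$

Divide (2.2) by the $\mathcal F_s$-measurable variable $\mu_k$ and take expectations. Then take the infimum over $u$ and let $k\to\infty$. Using (3.5) and Step 2, we obtain

$$
\Delta(s)\le e^{\mathcal C(t-s)}\Bigl(\Delta(t)+\mathcal C\,\mathbb E\int_s^t\bigl(|m(r)-m(s)|+m(r)\,d(\alpha,\bar\alpha)\bigr)dr\Bigr).
$$

Iterate this over a partition of $[0,T]$ and let its mesh tend to zero. The terms containing $|m(r)-m(s)|$ disappear, because $m$ is uniformly continuous in $L^1(\Omega)$. By (3.6), $\Delta(0)\le\mathcal C\varepsilon$.

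Choose $\varepsilon$ with $\mathcal C\varepsilon<1/2$. For every large constant $\lambda$, some $u\in\mathscr U$ then satisfies $|Y^u(0)/\lambda-(1+\varepsilon)\ell|_*\le1/2$. This gives $\langle\ell,Y^u(0)\rangle\ge\lambda/2$ and proves (3.4).

**Step 4. Obtain uniformity in the direction.** We claim that for each $R>0$ there is $M$ such that

$$
\sup_{u\in\mathscr U_M}\langle\ell,Y^u(0)\rangle\ge R\qquad\text{for all unit vectors }\ell.
$$

With $R>\|x_0\|$, Theorem 2.4 then finishes the proof.

If the claim fails, there are unit vectors $\ell_j$ with $\langle\ell_j,Y^u(0)\rangle<R$ for all $u\in\mathscr U_j$. Any weak cluster point $\ell$ satisfies $\langle\ell,Y^u(0)\rangle\le R$ on $\mathscr U$, so $\ell=0$ by (3.4). Thus $\ell_j\rightharpoonup0$.

Let $w_j$ now denote controls, bounded in $L^2$, that steer $(R+1)\ell_j$ to zero in (3.3). We may assume $w_j\rightharpoonup w$. The paths

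$$
p_j(t)=\int_t^Tb(r)(w_j-w)\,dr
$$

are uniformly bounded and converge weakly to zero for each $t$. The process $Y^{w_j}+p_j$ solves (2.1) with control $w$ and with $g(r,\alpha,\cdot)$ replaced by $g(r,\alpha,\cdot-p_j)$. Therefore

$$
\|Y^{w_j}(0)+p_j(0)-Y^w(0)\|\le\mathcal C\int_0^T\|\mathcal KS(r)p_j(r)\|\,dr\longrightarrow0.
$$

The same argument for (3.3) shows that $(R+1)\ell_j+p_j(0)$ converges in norm. Hence $Y^{w_j}(0)-(R+1)\ell_j$ converges in norm, and $\langle\ell_j,Y^{w_j}(0)\rangle\to R+1$. Since $w_j\in\mathscr U_j$ for large $j$, this is a contradiction. ∎

### 3.3. Sharpness of the hypotheses

In both examples $W$ is scalar, $\mathcal A=0$, $C=0$ and $D=I$. We take $\alpha(t)=0$ for $t\le3$ and $\alpha(t)=\sigma$ for $t>3$, where $\sigma=\operatorname{sign}(W(3)-W(2))$. Drift components that are not listed are zero. Any controlled solution with $X(T)=0$ satisfies $X(t)=-\mathbb E_t\int_t^TF\,dr$.

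**Example 3.3 (superlinear cost).** Let $0<\gamma<1$, $T=6$ and $x=(r,p,q,z)\in\mathbb R^4$. Set

$$
\psi(p)=(1+p^+)^\gamma-1,\qquad \phi(p,q)=\bigl(|q|-\tfrac12\psi(2p)\bigr)^+.
$$

| Interval | Drift |
|---|---|
| $(0,1)$ | $(\dot r,\dot p,\dot q)=(u_1,u_2,u_3)$ |
| $(1,2)$ | $\dot z=\lvert r\rvert-\phi(p,q)$ |
| $(2,3)$ and $(5,6)$ | $\dot r=u_1$ |
| $(3,4)$ | $\dot q=-\alpha\psi(p)$ |
| $(4,5)$ | $\dot p=-\lvert r\rvert$ |

Assumption 3.1 holds. Every sample is null controllable at cost $\mathcal C(1+|x_0|)^{1/\gamma}$. Indeed,

$$
h(P):=\psi(P)-\tfrac12\psi(2P)\ge(1-2^{\gamma-1})(1+P)^\gamma-\tfrac12\qquad(P\ge0),
$$

so $h(P)\ge|z_0|$ for some $P\le\mathcal C(1+|z_0|)^{1/\gamma}$. Steer $(r,p,q)$ to $(h(P)-z_0,P,\sigma\psi(P))$ at time $1$. Then steer $r$ to $P$ at time $3$ and to $0$ at time $6$.

Now suppose that adapted controls give $X(6)=0$. On $[1,4]$, the process $p(t)=\mathbb E_t\int_4^5|r|$ is a nonnegative martingale. For $1\le t\le2$, each value of $\sigma$ has conditional probability $1/2$. Since $\psi$ is increasing and concave on $[0,\infty)$, Jensen's inequality gives

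$$
\pm q(t)\le\int_3^4\mathbb E_t\bigl[\mathbf 1_{\{\sigma=\pm1\}}\psi(p(s))\bigr]ds\le\tfrac12\psi(2p(t)).
$$

Thus $\phi(p,q)=0$ on $(1,2)$, and $z_0=-\mathbb E\int_1^2|r|\le0$. No state with $z_0>0$ can be steered to zero.

**Example 3.4 (noncompact nonlinearity).** Let $T=5$ and $x=(r,q,z)\in\ell^2\times\ell^2\times\mathbb R$. Put $Q=\{q:|q_k|\le2^{k-1}\text{ for all }k\ge1\}$. Control $r$ and $q$ directly on $(0,1)$, and control $r$ directly on $(2,3)\cup(4,5)$. Let

$$
\dot z=\|r\|-\operatorname{dist}(q,Q)\ \text{ on }(1,2),\qquad \dot q_k=-\alpha\min\{|r_k|,2^k\}\ \text{ on }(3,4).
$$

Assumption 3.1 holds with a bounded, noncompact $\mathcal K$. Every sample is null controllable at linear cost. To see this, take the least $k$ with $2^{k-1}\ge|z_0|$, and arrange

$$
r(1)=(2^{k-1}-z_0)e_1,\qquad q(1)=\sigma2^ke_k,\qquad r(3)=2^ke_k,\qquad r(5)=0.
$$

For adapted null controls, however, $\pm q_k(t)\le2^k\,\mathbb P(\sigma=\pm1\mid\mathcal F_t)=2^{k-1}$ on $[1,2]$. So $q(t)\in Q$ there, and again $z_0\le0$.

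## 4. Large-Data Lifting for Equations with a Convex Energy

For a superlinear drift, the constant in (2.8) grows with the size of the data. Convexity of the energy compensates for this. It bounds the total martingale variance, so a long time horizon contains an interval on which the backward solution is nearly deterministic.

### 4.1. Formulation of the problem and the controllability result

**Assumption 4.1.** The group $S$ is unitary, $\mathbb U=U_1$, and $F(t,x,u)=F_0(x)+Bu$. Here $B\in\mathcal L(U_1;H)$, and $F_0$ is nonrandom and Lipschitz on bounded sets. There is an energy

$$
\mathcal E(x)=\tfrac12\|x\|^2+\mathcal P(x),
$$

where $\mathcal P\ge0$ is convex and Lipschitz on bounded sets, with $\mathcal P(0)=0$. For some $c>0$, every mild solution of (1.2) on an interval $[s,t]$ satisfies

$$
\Bigl|\log\frac{1+\mathcal E(x(t))}{1+\mathcal E(x(s))}\Bigr|\le c\int_s^t\|u\|\,dr.\tag{4.1}
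$$

**Theorem 4.2.** *Let Assumption 4.1 hold. Suppose that for every ball there are $\tau,M_1>0$ such that (1.2) steers any point of the ball to any point of the ball in time $\tau$, with $\|u\|_{L^2}\le M_1$.*

*Then for every $R>0$ there are $T_R,M_R>0$ with the following property. If $T\ge T_R$, every $x_0\in\mathbb B_R$ can be steered, with $u\in\mathscr U_{M_R}$, to every $\mathcal F_T$-measurable $\xi$ with $\|\xi\|\le R$ almost surely.*

### 4.2. The backward energy inequality

Fix $\overline{\mathcal E},\kappa>0$, and define $\rho>0$ by

$$
1+\rho^2/2=e^{c\kappa}(1+\overline{\mathcal E}).
$$

Truncate $F$ at radius $\rho+2$. The processes $X^u,Y^u,Z^u$ below refer to the truncated equation.

**Lemma 4.3.** *Let Assumption 4.1 hold, and let $u\in\mathscr U$. Suppose that $\mathcal E(\xi)\le\overline{\mathcal E}$ and $\int_0^T\|u\|\,dt\le\kappa$ almost surely. Then*

$$
V(t)=\bigl(1+\mathcal E(X^u(t))\bigr)\exp\Bigl(c\int_0^t\|u\|\,dr\Bigr)
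$$

*is a submartingale, and $\|X^u\|_\infty\le\rho$. If $u=0$ on $(s,t)$, then*

$$
\mathbb E\,\mathcal E(X^u(s))+\frac12\,\mathbb E\int_s^t\|Z^u\|^2dr\le\mathbb E\,\mathcal E(X^u(t)).\tag{4.2}
$$

*Proof.* We drop the superscript $u$. The truncated $F_0$ is bounded and $u\in\mathscr U$. Hence there is $h_0>0$ such that, along any path, the norm of the drift has integral at most $1$ over every interval of length $h_0$.

Suppose that $\|X(t_*)\|\le\rho$ almost surely, and let $I=[(t_*-h_0)^+,t_*]$. Then $\|X\|\le\rho+1$ on $I$.

**Step 1. Estimate one short interval.** Let $[s,t]\subset I$, and put $h=t-s$ and $\nu^2=\mathbb E\int_s^t\|Z\|^2dr$. For each sample, let $x(\cdot)$ solve the truncated deterministic equation on $[s,t]$, with control $u$ and $x(t)=X(t)$. This path stays in $\mathbb B_{\rho+2}$, so it obeys (4.1).

Write $y(r)=S(-r)x(r)$. Subtracting the equations for $y$ and $Y$ and using Gronwall's lemma gives $\|y(r)-Y(r)\|_{L^2(\Omega)}\le\mathcal C\nu$ on $[s,t]$. Consequently,

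$$
y(s)=Y(s)+\int_s^tZ\,dW+e,\qquad\|e\|_{L^2(\Omega)}\le\mathcal Ch\nu.
$$

With $\bar x=\mathbb E_sx(s)$, it follows that

$$
\|\bar x-X(s)\|_{L^2(\Omega)}\le\mathcal Ch\nu,\qquad\|x(s)-\bar x\|_{L^2(\Omega)}\ge(1-\mathcal Ch)\nu.
$$

Convexity of $\mathcal P$ gives

$$
\mathcal E(\bar x)+\tfrac12\mathbb E_s\|x(s)-\bar x\|^2\le\mathbb E_s\mathcal E(x(s)).
$$

Combine this with (4.1) and the Lipschitz bound for $\mathcal E$ on $\mathbb B_{\rho+2}$. We obtain

$$
\mathbb E\bigl(V(s)-\mathbb E_sV(t)\bigr)^+\le\mathcal Ch\nu.
$$

If $u=0$ on $(s,t)$ and $h$ is small, we also obtain

$$
\mathbb E\,\mathcal E(X(s))+\tfrac12(1-\mathcal Ch)^2\nu^2\le\mathbb E\,\mathcal E(X(t))+\mathcal Ch\nu.
$$

**Step 2. Sum and continue backward.** Sum these inequalities over a uniform partition of any subinterval of $I$. Since $\sum_i\nu_i^2\le\mathbb E\int_0^T\|Z\|^2dr$, the total error $\mathcal C\sum_ih\nu_i$ is $O(\sqrt h)$. Letting $h\to0$ proves the submartingale property and (4.2) on $I$.

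Start from $t_*=T$. Whenever $V$ is a submartingale on $[s,T]$,

$$
1+\tfrac12\|X(s)\|^2\le V(s)\le\mathbb E_sV(T)\le1+\rho^2/2.
$$

The argument can therefore be repeated, and finitely many repetitions cover $[0,T]$. ∎

### 4.3. Proof of Theorem 4.2

Let $\overline{\mathcal E}=\sup_{\mathbb B_R}\mathcal E$ and $R_1=\max\{R+2,(2\overline{\mathcal E})^{1/2}\}$. Take the deterministic constants $\tau,M_1$ for $\mathbb B_{R_1}$, and set

$$
\kappa=2M_1\sqrt\tau,\qquad M_R=\sqrt2M_1.
$$

Define $\rho$ and the truncation as in Section 4.2. By (4.1), a deterministic trajectory with $\|u\|_{L^1}\le\kappa$ and one endpoint in $\{\mathcal E\le\overline{\mathcal E}\}$ stays in $\mathbb B_\rho$. Thus the truncation affects none of the deterministic trajectories below.

Let $T\ge(N+1)\tau$, with an integer $N$ to be chosen. In this proof, $\mathcal C$ is independent of $N$, $T$ and $\xi$.

**Step 1. Find an interval with little variance.** For the zero control, Lemma 4.3 gives $\mathcal E(X^0)\le\overline{\mathcal E}$ and $\mathbb E\int_0^T\|Z^0\|^2dt\le2\overline{\mathcal E}$. Hence some $s\in\{\tau,2\tau,\dots,N\tau\}$ satisfies

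$$
\mathbb E\int_s^{s+\tau}\|Z^0\|^2dt\le2\overline{\mathcal E}/N.
$$

Let $z$ be the value at time $s+\tau$ of the uncontrolled deterministic solution starting from $X^0(s)$ at time $s$. It is $\mathcal F_s$-measurable, and it lies in $\mathbb B_{R_1}$ by conservation of energy. Gronwall's lemma on $[s,s+\tau]$ gives

$$
\mathbb E\|X^0(s+\tau)-z\|\le\mathcal CN^{-1/2}.
$$

We may replace $z$ by a countably valued, $\mathcal F_s$-measurable variable in $\mathbb B_{R_1}$ that satisfies the same estimate.

**Step 2. Bring the backward solution close to zero.** Put $u=0$ on $(s+\tau,T)$. On $(s,s+\tau)$, use a deterministic control steering $0$ to the realized value of $z$. This control is predictable, and its deterministic trajectory is adapted. By (2.2) on this interval,

$$
\mathbb E\|X^u(s)\|\le\mathcal CN^{-1/2}.
$$

Since $\|X^u\|\le\rho$ and $\mathcal E(0)=0$, we also have $\mathbb E\,\mathcal E(X^u(s))\le\mathcal CN^{-1/2}$. Put $u=0$ on $(\tau,s)$. Then (4.2) gives

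$$
\mathbb E\|X^u(\tau)\|\le\mathcal CN^{-1/4},
$$

however long the interval $(\tau,s)$ is.

**Step 3. Reach the initial state exactly.** Given $x\in\mathbb B_{R+2}$, use on $(0,\tau)$ a deterministic control steering $x$ to zero. The complete control lies in $\mathscr U_{M_R}$ and has $L^1$ norm at most $\kappa$. By Lemma 4.3 and (2.2),

$$
\|Y^u\|_\infty\le\rho,\qquad\|Y^u(0)-x\|\le\mathcal CN^{-1/4}.
$$

Choose $N$ so that the last bound is at most $1$, and set $T_R=(N+1)\tau$. Every point of $\mathbb B_{R+2}$ is then within distance $1$ of $K_{M_R,\rho+1}(\xi)$. Thus (2.5) holds for each $x_0\in\mathbb B_R$. Theorem 2.4 gives a trajectory from $x_0$ to $\xi$ inside $\mathbb B_{\rho+1}$, where the truncation is inactive. ∎

## 5. Exact Controllability of Semilinear Stochastic Wave Equations

### 5.1. Formulation of the problem and the controllability result

Let $G\subset\mathbb R^n$ be a smooth bounded connected domain, let $G_0\subset G$ be open, and let $W$ be scalar. In $H=H_0^1(G)\times L^2(G)$, with the energy norm, consider the semilinear version of the system in [11]:

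$$
\begin{cases}
dy=\widehat y\,dt+(b_1y+v_1)\,dW,\\
d\widehat y=\bigl(\Delta y+f(t,\omega,y)+\mathbf 1_{G_0}u\bigr)dt+(b_2y+b_3\widehat y+v_2)\,dW,\\
y|_{\partial G}=0.
\end{cases}\tag{5.1}
$$

Here $\mathbb U=U_1=L^2(G_0)$ and $(v_1,v_2)\in L^2_{\mathbb F}(0,T;H)$. The predictable coefficient $b_1$ is bounded in $W^{1,\infty}(G)$, and the predictable coefficients $b_2,b_3$ are bounded in $L^\infty(G)$.

We use the *geometric control condition in time $T_0$* in the following form. Straight lines have no contact of infinite order with $\partial G$, and there is a nonnegative $\chi\in C^\infty(\overline G)$, vanishing in $G\setminus G_0$, such that every generalized geodesic of length $T_0$ meets $\{\chi>1\}$.

**Theorem 5.1.**

*(i) Let $n=3$ and $f=-y^3$, and assume the geometric control condition. For every $R>0$ there is $T_R$ such that, for $T\ge T_R$, every $x_0\in\mathbb B_R$ can be steered to every $\mathcal F_T$-measurable target with values in $\mathbb B_R$.*

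*(ii) Let $G=(0,1)$, $G_0=(l_1,l_2)$ with $0\le l_1<l_2\le1$, and $T>2\max\{l_1,1-l_2\}$. There is $\beta_0>0$ with the following property. If $f\in C^1(\mathbb R)$ is nonrandom, $f(0)=0$, and*

$$
|f'(s)|\le a_0+\beta_0\log^2(1+|s|)
$$

*for some $a_0\ge0$, then every $x_0\in H$ can be steered at time $T$ to every $\xi\in L^\infty_{\mathcal F_T}(\Omega;H)$.*

*(iii) Assume the geometric control condition in time $T_0<T$. Let $f=a(t,\omega)f_0(y)$, where $f_0:\mathbb R\to\mathbb R$ is globally Lipschitz and $a$ is a bounded predictable real process. Suppose that $\mathbb P(\int_0^T|a|\,dt<\varepsilon)>0$ for every $\varepsilon>0$, as is the case for $a=\sin W$. Then (5.1) is exactly controllable at time $T$.*

### 5.2. Proof of Theorem 5.1

We use three deterministic results.

- **(a)** Under the geometric control condition, the free wave equation is exactly controllable in $H$ at every time $T>T_0$, with cost linear in the data [2].
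- **(b)** Under the same condition and for $n=3$, Dirichlet solutions of $y_{tt}-\Delta y+\chi y_t+y^3=0$ decay exponentially in energy, uniformly for initial data in a bounded set [8].
- **(c)** In the geometry of (ii), Dirichlet solutions of $\varphi_{tt}-\varphi_{xx}=a(t,x)\varphi$ satisfy the following estimate, with $\mathcal C$ independent of $a$ [16]:
$$
\|\varphi(0)\|_{L^2}+\|\varphi_t(0)\|_{H^{-1}}\le\mathcal Ce^{\mathcal C\sqrt{\|a\|_\infty}}\|\varphi\|_{L^2((0,T)\times G_0)}.
$$

**Step 1. Treat the cubic equation.** Since $H_0^1(G)\subset L^6(G)$, the map $F_0(y,\widehat y)=(0,-y^3)$ is smooth and Lipschitz on bounded sets. Take $\mathcal P=\frac14\int_Gy^4$. The energy identity gives

$$
|\dot{\mathcal E}|\le\|u\|\sqrt{2\mathcal E}\le\|u\|(1+\mathcal E),
$$

so Assumption 4.1 holds.

We check the deterministic hypothesis of Theorem 4.2 by the argument of [3, 8]. By (a), the map $(x(0),u)\mapsto(x(0),x(T_0+1))$ has a surjective derivative at the origin. Hence any two points of some small ball can be joined in time $T_0+1$ by a control of norm at most $1$.

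By (b), the feedback $u=-\chi\widehat y$ brings any given ball into this small ball in a fixed time, with uniformly bounded controls. By time reversal, each point of the given ball can likewise be reached from the small ball. Concatenating the three pieces verifies the hypothesis, and Theorem 4.2 proves (i).

**Step 2. Treat logarithmic growth.** Let $f_N$ agree with $f$ on $[-N,N]$ and be constant on each complementary half-line. Its Lipschitz constant is at most

$$
\Lambda=1+a_0+\beta_0\log^2(1+N).
$$

In this step $\mathcal C$ depends only on $T$ and $G_0$. The continuous function $f_N(s)/s$ is bounded by $\Lambda$. Thus (c) and the deterministic Schauder argument of [16] show that the equation with nonlinearity $f_N$ is null controllable at cost $\mathcal Ce^{\mathcal C\sqrt\Lambda}\|x\|$.

Take $(y,\widehat y)\mapsto(\widehat y,y_{xx}-\Lambda y)$ as the generator, and use the norm

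$$
\|x\|_\Lambda^2=\|x\|^2+\Lambda\|y\|_{L^2}^2,\qquad \|x\|\le\|x\|_\Lambda\le\mathcal C\sqrt\Lambda\,\|x\|.
$$

The group is unitary for this norm. The drift $(0,\Lambda y+f_N(y)+\mathbf 1_{G_0}u)$ satisfies Assumption 2.1 with $L=2\sqrt\Lambda$, so $\mathcal C_0=e^{2T\sqrt\Lambda}$.

Apply Theorem 2.5(i) with $z=0$ and $r=1+\mathcal C_0\mathbb E\|\xi\|_\Lambda$. By (2.3), the resulting trajectory from $x_0$ to $\xi$ satisfies, almost surely,

$$
\|y\|_{L^\infty((0,T)\times G)}\le\sup_t\|X(t)\|\le\mathcal Ce^{\mathcal C\sqrt\Lambda}\bigl(1+\|x_0\|+\|\xi\|_{L^\infty(\Omega;H)}\bigr).
$$

Choose $\beta_0$ with $\mathcal C\sqrt{\beta_0}<1$. The right side is then $o(N)$ as $N\to\infty$. For large $N$ we have $f_N(y)=f(y)$, which proves (ii).

**Step 3. Treat the random nonlinearity.** Take $\alpha=a$, and let $d$ be a suitable multiple of the Euclidean distance on a bounded interval. Let $\mathcal K$ be a suitable multiple of the compact map $H\ni(y,\widehat y)\mapsto y\in L^2(G)$. Then Assumption 3.1 holds. The path $\bar\alpha=0$ is possible, and for this path (3.3) is the free wave equation. By (a), Theorem 3.2 applies and proves (iii). ∎
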